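\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\head}[1]{\vspace{0.5cm}\noindent{\bf #1}}
\begin{document}

\title{Integral Indices of Uncertain Systems:\\ Vertex Results and Their Converses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which penalties $\phi$ the worst case of $\int\phi(G(j\omega))\,d\omega$ over every stable, strictly proper interval transfer function is attained at a vertex of the coefficient box. Penalties are continuous, nonnegative, conjugation symmetric, and vanish to an order greater than one at the origin. If $\phi$ is finite on the whole plane, we show that the index must be a multiple of the squared $H_2$ norm. If the gain is restricted to be less than one, there are many more such indices. For the wider class of families whose parameters multiply even or odd polynomials, a penalty on the gain has the vertex property if and only if its Abel transform is operator convex. In particular, the normalized barrier $(1-|G|^2)^{-p}$, $p>0$, has the property exactly when $p\le 3/2$, and this bound is sharp already for interval transfer functions. For the normalized barrier $(1+\Re G)^{-p}$ and the wider class, the sharp bound is $p\le 1$.
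\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{khar} decides the Hurwitz stability of a real interval polynomial from four of its members, and it has led to a long series of extreme point results \cite{barm}. For a polytope of polynomials one must in general test edges \cite{bart}, but vertices are enough when the even and odd parts vary independently \cite{pft}. For a stable interval transfer function, the largest $H_\infty$ norm is attained at one of the sixteen Kharitonov plants \cite{cdb1}, and strict positive realness is decided by eight of them \cite{cdb2}. Wang \cite{wang} showed that twelve of them give the infimum of the real part over all frequencies when this infimum is negative, and used it as an index of strict positive realness. These quantities record only the worst frequency. For quantities that accumulate over frequency, the closest result known to us is due to Schwarz, Dasgupta and Nagpal \cite{sdn}: the largest $H_2$ norm is attained at a vertex of the coefficient box.

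Wang's index measures how deeply the Nyquist plot enters a half plane. Do the vertices also determine the total violation, integrated over frequency? More generally, for which penalties $\phi$ is
\begin{equation}
J_\phi(G)=\int_{-\infty}^{\infty}\phi(G(j\omega))\,d\omega
\end{equation}
always largest at a vertex? We have not found this question in the literature.

In this paper we treat it for stable, strictly proper systems and for the nonnegative penalties defined in Section 2. Theorem 1 is a converse of \cite{sdn}: among penalties finite on the whole plane, only those giving the $H_2$ norm have the vertex property. This excludes the integrated violation, and every $H_p$ norm with $1<p<\infty$, $p\ne2$. We then allow $\phi$ to be a barrier for a disc or a half plane containing the Nyquist plots. For families whose parameters multiply even or odd polynomials, Theorem 2 describes all gain penalties on the disc with the vertex property, and Theorem 3 shows that every operator convex penalty on the real part has it. Corollary 2 and Theorem 4 give the sharp exponents $3/2$ and $1$ for power barriers in that class. The exponent $3/2$ is also sharp for interval transfer functions.

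\section{Preliminaries}

Let $H$ be the set of Hurwitz polynomials. For $m<n$ and $0\notin[b_n^-,b_n^+]$, let
\begin{equation}
K^m(s)=\Big\{\sum_{i=0}^m a_is^i \;\Big|\; a_i\in[a_i^-,a_i^+]\Big\},\qquad
K^n(s)=\Big\{\sum_{i=0}^n b_is^i \;\Big|\; b_i\in[b_i^-,b_i^+]\Big\}.
\end{equation}
The set of all $G=g/f$ with $g\in K^m(s)$, $f\in K^n(s)$ is an {\it interval family} of order $n$. More generally, a {\it rectangular family} is given by real polynomials
\begin{equation}
g=g_0+\sum_i q_iv_i,\qquad f=f_0+\sum_k r_ku_k,\qquad \deg g<\deg f=n,
\end{equation}
where each $v_i$ and $u_k$ is even or odd, and the finitely many parameters $q_i,r_k$ range over independent compact intervals. The value sets of $g(j\omega)$ and $f(j\omega)$ are then rectangles parallel to the axes, as for interval families. We keep the notation $a_i,b_i$ for the coefficients of $g,f$. A {\it vertex} is a member with every parameter at an endpoint.

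Throughout, $\Omega$ is one of
\begin{equation}
\C,\qquad \D=\{|z|<1\},\qquad \Pi=\{\Re z>-1\},
\end{equation}
and $I=\Omega\cap\R$. A family is {\it admissible} if all its members satisfy $f\in H$ and $G(j\omega)\in\Omega$ for all $\omega\in\R$. A {\it penalty} is a continuous function $\phi:\Omega\to[0,\infty)$ with
\begin{equation}
\phi(\bar z)=\phi(z),\qquad \phi(z)=O(|z|^\mu)\ \text{ as } z\to0,\ \text{ for some }\mu>1 .
\end{equation}
The symmetry is no restriction, since $G(-j\omega)=\overline{G(j\omega)}$. The second condition makes $J_\phi$ finite.

We say that $\phi$ has the {\it vertex property} if $J_\phi$ attains its maximum at a vertex of every admissible interval family. It has the {\it strong vertex property} if this holds for every admissible rectangular family. A sufficient condition is that $J_\phi$ be convex in each parameter separately.

Define
\begin{equation}\label{Psi}
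\Psi(y)=\int_{-\infty}^\infty\phi\Big(\frac{y}{1+j\lambda}\Big)d\lambda,\qquad y\in I .
\end{equation}
This is the index of the first order system $y/(s+1)$. If $\phi(z)=\psi(|z|)$, then
\begin{equation}\label{abel}
\Psi(y)=2y^2\int_0^{|y|}\frac{\psi(r)\,dr}{r^2\sqrt{y^2-r^2}}
\end{equation}
is an Abel transform, and it determines $\psi$ by the uniqueness theorem for Abel's integral equation.

\head{Lemma 1} (Hermite--Biehler)

Let $\alpha,\beta$ be real polynomials with $\deg\beta<\deg\alpha=N$. All zeros of $\alpha-j\beta$ lie in the open upper half plane if and only if
\begin{equation}
\frac{\beta(x)}{\alpha(x)}=\sum_{k=1}^N\frac{w_k}{x-x_k}
\end{equation}
with distinct real $x_k$ and $w_k>0$. If $f\in H$ is real of degree $n$, then $\Re f(j\omega)$ and $\Im f(j\omega)$ have degrees $n$ and $n-1$ in some order, and their zeros are real, simple and strictly interlacing.

\vspace{0.3cm}
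A function $\chi$ on an open interval is {\it operator convex} if $X\mapsto\chi(X)$ is convex, in the semidefinite order, on Hermitian matrices of every size with spectrum in that interval. The property is preserved by pointwise limits.

\head{Lemma 2} \cite{bs,bhatia,hein}

1) A $C^\infty$ function $\chi$ is operator convex if and only if the matrices $[\chi^{(i+k)}(y)/(i+k)!]_{i,k=1}^N$ are positive semidefinite for all $y$ and $N$. Equivalently, $(q^2\chi)^{(2N)}\ge0$ for all $N\geq1$ and all real polynomials $q$ of degree less than $N$.

2) The nonnegative operator convex functions on $(-1,1)$ that vanish at $0$ are the functions
\begin{equation}\label{kraus}
\chi(y)=\int_{[-1,1]}\frac{y^2}{1+\tau y}\,d\nu(\tau)
\end{equation}
with $\nu$ a finite positive measure. On $(-1,\infty)$ the same holds with $\nu$ supported in $[0,1]$.

\vspace{0.3cm}
Next we pass to complex polynomials. An {\it admissible pair} $(\gamma,E)$ consists of complex polynomials such that $\deg\gamma<\deg E$, the leading coefficient of $E$ is real, all zeros of $E$ lie in the open upper half plane, and $\gamma/E$ maps $\R$ into $\Omega$. For a real polynomial $u$ with $\deg u<\deg E$, put
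\begin{equation}
F(t)=\int_{-\infty}^\infty\phi\Big(\frac{\gamma(x)}{E(x)+tu(x)}\Big)dx .
\end{equation}
We say that $\phi$ satisfies (C) if, for $u=1$, every such $F$ is convex on each real interval on which $(\gamma,E+tu)$ is admissible. It satisfies (C$^*$) if this holds for all $u$.

\head{Lemma 3}

The vertex property implies (C), and the strong vertex property implies (C$^*$). For $\deg E=3$ and $4$, (C) follows from the vertex property for interval families of order $12$ and $18$ respectively in which only $b_0$ is uncertain.

Proof: {\it Step 1.} Suppose $(\gamma,E+tu)$ is admissible for $|t|\le t_0$. We show that
\begin{equation}\label{quasi}
F(0)\le\max\{F(t_0),F(-t_0)\}.
\end{equation}
Write $E=\alpha-j\beta$ and $\gamma=\gamma_1-j\gamma_2$ with real polynomials. For large $M$, put $x=-s^2-M^2$ and
\begin{equation}
f_t(s)=(\alpha+tu)(x)-\frac sM\beta(x),\qquad g(s)=\gamma_1(x)-\frac sM\gamma_2(x),\qquad |t|\le t_0 .
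\end{equation}
This is a rectangular family of order $2\deg E$. If $u=1$, it is an interval family with only $b_0$ uncertain. By Lemma 1,
\begin{equation}
\frac{f_t(s)}{(\alpha+tu)(x)}=1+\frac1M\sum_k\frac{w_ks}{s^2+M^2+x_k},\qquad w_k>0,\quad M^2+x_k>0 .
\end{equation}
In $\Re s\ge0$ the right side has real part at least $1$ away from its poles, and $f_t\ne0$ at the poles. Hence $f_t\in H$.

At $s=j\omega$, $\omega>0$, we have $x=\omega^2-M^2$. With $\theta=\sqrt{1+x/M^2}$,
\begin{equation}
G_M:=\frac g{f_t}=\frac{\gamma_1-j\theta\gamma_2}{\alpha+tu-j\theta\beta},\qquad
MJ_\phi(g/f_t)=\int_{-M^2}^\infty\phi(G_M)\frac{dx}\theta .
\end{equation}
As $M\to\infty$, $G_M\to\gamma/(E+tu)$ locally uniformly in $x$, and $|G_M|\le C(1+\theta)/|x|$ for large $|x|$. Both statements are uniform in $t$, so the family is admissible for large $M$. The range $|x|>M^2/2$ contributes $O(M^{2-2\mu})$ to the integral, and dominated convergence applies to the rest. Thus $MJ_\phi(g/f_t)\to F(t)$, which gives (\ref{quasi}).

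{\it Step 2.} We apply (\ref{quasi}) to two distant copies of the pair, on which $t$ acts with opposite signs. After rescaling, $E$ and $u$ are monic, of degrees $N$ and $d$. Choose $\delta\in\{0,1\}$ so that $N-d+\delta$ is odd, and put
\begin{gather}
E_L=\frac{E(x-L)E(x+L)}{(2L)^N}\Big(\frac{x-j}{L}\Big)^{\delta},\qquad
u_L=\frac{u(x-L)u(x+L)}{(2L)^d},\\
\gamma_L=E_L\cdot\Big(\frac\gamma E(x-L)+\frac\gamma E(x+L)\Big).
\end{gather}
Note that $u_L=1$ if $u=1$. For $\pm x\ge0$ and $L\ge1$,
\begin{equation}
\Big|\frac{u_L}{E_L}\Big|\le\frac{C}{1+|x\mp L|}\Big(\frac L{1+|x|}\Big)^\delta\le C .
\end{equation}
Therefore, for all $t$ in a fixed neighborhood of $0$ and all large $L$, the pair $(\gamma_L,E_L+tu_L)$ is admissible, and its quotient is $O((1+|x\mp L|)^{-1})$ on $\pm x\ge0$. Moreover, $(u_L/E_L)(y\pm L)\to\pm(u/E)(y)$ for fixed $y$. By dominated convergence, the corresponding integral $F_L(t)$ tends to $F(t)+F(-t)$.

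Now (\ref{quasi}) gives $2F(0)\le F(t)+F(-t)$ for all small $t$. The same argument applies around every admissible value of $t$. Since $F$ is continuous, it is convex. The real families used have order $2(2N+\delta)$. $\Box$

\head{Lemma 4}

1) If $\phi$ satisfies (C), then every mollification $\chi$ of $\Psi$ satisfies
\begin{equation}\label{four}
(y-a)^2\chi^{(4)}(y)+8(y-a)\chi'''(y)+12\chi''(y)\ge0
\end{equation}
for all $a,y$ in its domain. Consequently $\Psi$ satisfies (\ref{four}) on $I$ in the sense of distributions, for every $a\in I$.

2) If $\phi$ satisfies (C$^*$), then $\Psi$ is operator convex on $I$.

Proof: Let $\chi(y)=\int\Psi(y-s)\rho(s)\,ds$, where $\rho\ge0$ is smooth with compact support. Fix $a\ne y_0$ in the domain of $\chi$, an integer $N\ge1$, and $b,c>0$ with $b+c=1$. Put
\begin{gather}
z=\frac{cx}{x-b},\qquad h(x)=a+(y_0-a)z,\\
\alpha=x\prod_{k=1}^N(x-x_k),\qquad \beta=(x-b)\prod_{k=1}^{N-1}(x-x_k'),
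\end{gather}
where $b<x_1<x_1'<\dots<x_{N-1}'<x_N$ and all $x_k,x_k'$ are close to $1$. Then $h(0)=a$, $h(1)=y_0$, and $h\beta$ is a polynomial of degree at most $N$.

Take $E=\alpha-j\varepsilon\beta$ and $\gamma=-j\varepsilon h\beta$. Then
\begin{equation}
\frac{\gamma}{E+tu}=\frac{h}{1+j\lambda},\qquad\lambda=\frac{\alpha+tu}{\varepsilon\beta}.
\end{equation}
Let $t$ be small. On small fixed neighborhoods of the zeros of $\alpha$, $h$ stays in a compact subset of $I$, and $\lambda$ can be used as the variable of integration. Outside them the quotient is $O(\varepsilon/(1+|x|))$. So the pair is admissible for small $\varepsilon>0$, and
\begin{equation}\label{S}
\lim_{\varepsilon\to0}\frac{F(t)}\varepsilon=\sum_{(\alpha+tu)(x)=0}\frac{\Psi(h(x))\,\beta(x)}{(\alpha+tu)'(x)} .
\end{equation}
This function of $t$ is convex near $0$, for $u=1$ in case 1) and for all $u$ in case 2). The same holds, on a common $t$-interval, with $h-s$ in place of $h$ for $s$ in the support of $\rho$. Integrating in $s$, we may replace $\Psi$ by $\chi$ in (\ref{S}). The second derivative at $t=0$ then gives
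\begin{equation}\label{res}
\sum_{\alpha(x)=0}\Res\frac{\chi(h)\,\beta u^2}{\alpha^3}\ge0 .
\end{equation}
Here residues are computed from Taylor polynomials. The formula for the second derivative follows from a contour integral when $\chi(h)$ is replaced by a polynomial. It holds in general because only the derivatives of order at most two at the zeros of $\alpha$ enter.

The left side of (\ref{res}) is a divided difference of $\chi(h)\beta u^2$, so it is continuous in the nodes. Let all $x_k,x_k'\to1$. Since $x=bz/(z-c)$, the form $\beta\alpha^{-3}dx$ becomes
\begin{equation}
\frac{(x-b)\,dx}{x^3(x-1)^{2N+1}}=\frac{(z-c)^{2N+1}\,dz}{b\,c^{2N-1}z^3(z-1)^{2N+1}} .
\end{equation}
For a real polynomial $q$ of degree less than $N$, choose $u=(z-c)^{1-N}q(z)$. Since $z-c=bc/(x-b)$, this is a polynomial in $x$ of degree less than $N$. We obtain
\begin{equation}
\sum_{z=0,1}\Res\ \chi\big(a+(y_0-a)z\big)\frac{(z-c)^3q(z)^2}{z^3(z-1)^{2N+1}}\ge0 .
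\end{equation}
In case 2), $q$ is arbitrary. Let $c\to0$. The residue at $0$ tends to zero, and we are left with
\begin{equation}\label{hank}
\frac{d^{2N}}{dz^{2N}}\Big[q(z)^2\chi\big(a+(y_0-a)z\big)\Big]_{z=1}\ge0 .
\end{equation}
By Lemma 2, $\chi$ is operator convex, and hence so is $\Psi$. In case 1), take $N=2$ and $q=z-c$, so that $u=1$. The same limit gives (\ref{hank}) with $q=z$, which is (\ref{four}) at $y=y_0$. The case $a=y$ follows by continuity. $\Box$

\section{Penalties on the Whole Plane}

\head{Theorem 1}

A penalty $\phi$ on $\Omega=\C$ has the vertex property if and only if
\begin{equation}\label{quad}
\phi(z)=c_1(\Re z)^2+c_2(\Im z)^2,\qquad c_1,c_2\ge0 .
\end{equation}
In this case $J_\phi(G)=\frac12(c_1+c_2)\int|G(j\omega)|^2d\omega$. For every other penalty on $\C$, the property fails on a stable interval family of order at most $18$ in which only $b_0$ is uncertain.

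Proof: Sufficiency: By Cauchy's theorem $\int G(j\omega)^2d\omega=0$, so $\int(\Re G)^2=\int(\Im G)^2$. This gives the formula for $J_\phi$, and the assertion is the result of \cite{sdn}. It also follows, after scaling $g$, from Theorem 3 below with $\psi(x)=x^2$. The proof of that theorem does not use this section.

Necessity: We use only (C), and only for $\deg E=3,4$. By Lemma 3 this also proves the last assertion. Observe that (C) passes from $\phi(z)$ to $\phi(\zeta z)$ for $\zeta\in\C$, and to averages of these functions.

{\it Step 1: the radial part.} Let $\phi_0$ be the average of $\phi(\zeta z)$ over $|\zeta|=1$, and let $\chi$ be a mollification of its transform (\ref{Psi}). By Lemma 4, (\ref{four}) holds for all real $a,y$. Hence
\begin{equation}
\chi''\ge0,\qquad\chi^{(4)}\ge0,\qquad4(\chi''')^2\le3\chi''\chi^{(4)} .
\end{equation}
These are the conditions for matrix convexity of order two \cite{ht}. They imply that $(\chi''+\varepsilon)^{-1/3}$ is concave for every $\varepsilon>0$. A positive concave function on $\R$ is constant, so $\chi$ is a polynomial of degree at most two. The same is therefore true of the transform of $\phi_0$, which is even and vanishes at $0$. By (\ref{abel}), $\phi_0$ is a multiple of $|z|^2$.

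{\it Step 2: an invariance.} Let $\rho\ge0$ be smooth with compact support in $\C\setminus\{0\}$. With $d^2\zeta$ denoting area, put
\begin{equation}
\tilde\phi(z)=\int\phi(\zeta z)\rho(\zeta)\,d^2\zeta=\frac1{|z|^2}\int\phi(w)\rho(w/z)\,d^2w .
\end{equation}
Since $\phi\ge0$ and $\int_{|w|\le R}\phi\,d^2w=CR^4$, this function is smooth on $\C\setminus\{0\}$, and its derivatives of order $k$ are $O(|z|^{2-k})$. Define
\begin{equation}
Q(G,U)=\frac{\partial^2}{\partial t^2}\,\tilde\phi\Big(\frac G{1+tU}\Big)\Big|_{t=0}.
\end{equation}
Then $Q$ is continuous, it is a real quadratic form in $U$, and $|Q|\le C|G|^2|U|^2$. By (C),
\begin{equation}\label{Q}
\int Q(\gamma/E,1/E)\,dx\ge0
\end{equation}
for admissible pairs with $\deg E=4$. Replacing $E$ by $E\cdot(1+jx/L)^2$ and letting $L\to\infty$, we get (\ref{Q}) whenever $\deg\gamma\le\deg E=2$, provided that $E$ has a real leading coefficient and its zeros are in the open upper half plane.

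Now let
\begin{equation}
E_c=x^2+cx-r-jx,\qquad\gamma=g_1x+g_0,\qquad c\in\R,\quad r>0,\quad g_0,g_1\in\C .
\end{equation}
By Lemma 1, $(\gamma,E_c)$ is admissible. Apply (\ref{Q}) to $y^2\gamma(-1/y)$ and $y^2E_c(-1/y)$, and substitute $x=-1/y$. This gives $\int Q(\gamma/E_c,x/E_c)\,dx\ge0$. Hence $\int\tilde\phi(\gamma/E_c)\,dx$ is convex in $c\in\R$. It is also bounded, because
\begin{equation}
\int\frac{x^2\,dx}{|E_c|^2}=\pi,\qquad\int\frac{dx}{|E_c|^2}=\frac\pi r .
\end{equation}
The first identity holds because $x\mapsto x-r/x$ preserves Lebesgue measure, and the second follows by $x\mapsto-r/x$. Therefore $\int\tilde\phi(\gamma/E_c)\,dx$ does not depend on $c$.

{\it Step 3: the Laplacian.} Let $\Lambda$ be the Laplacian of $\tilde\phi$. It is bounded and continuous on $\C\setminus\{0\}$. Since $\nabla\tilde\phi$ is Lipschitz, we may take the Laplacian with respect to $g_1\ne0$ under the integral sign. Thus $\int\Lambda(\gamma/E_c)\,x^2|E_c|^{-2}dx$ does not depend on $c$. Let $r\to0$ and put $y=x+c$. By dominated convergence,
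\begin{equation}
\int\Lambda\Big(\frac{g_1+g_0/(y-c)}{y-j}\Big)\frac{dy}{1+y^2}
\end{equation}
does not depend on $c$. So it equals its limit as $c\to\infty$, namely
\begin{equation}\label{ell}
\pi\ell(g_1):=\int\Lambda\Big(\frac{g_1}{y-j}\Big)\frac{dy}{1+y^2}.
\end{equation}
This holds for all $g_0$ and $c$. Choosing $g_0=g_1(c-j)$, we obtain
\begin{equation}
\int\Lambda\Big(\frac{g_1}{y-c}\Big)\frac{dy}{1+y^2}=\pi\ell(g_1),\qquad\forall c\in\R .
\end{equation}
Convolution with the Poisson kernel is injective on bounded functions. Hence $\Lambda(g_1/y)=\ell(g_1)$ for all real $y\ne0$. So $\Lambda=\ell$ is constant on each line through the origin. But then (\ref{ell}) says that $\ell(g_1)$ is the mean of $\Lambda$ over all such lines, and $\Lambda$ is constant.

Thus $\tilde\phi-\Lambda|z|^2/4$ is harmonic on $\C\setminus\{0\}$ and bounded by $C|z|^2$, so it is a quadratic form. Letting $\rho$ tend to the unit mass at $1$, we find that $\phi$ is a quadratic form. Symmetry and nonnegativity give (\ref{quad}). $\Box$

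\vspace{0.3cm}
For radial penalties Step 1 suffices, and it uses only $\deg E=3$. This gives

\head{Corollary 1a}

Let $1<p<\infty$, $p\ne2$. There is a stable, strictly proper interval family of order $12$, with only $b_0$ uncertain, whose largest $H_p$ norm is not attained at a vertex.

\head{Corollary 1b}

For any $\delta>0$ and $p>0$, the integrated violation
\begin{equation}
\int\max\{0,\,-\delta-\Re G(j\omega)\}^p\,d\omega
\end{equation}
does not have the vertex property.

\vspace{0.3cm}
By \cite{wang}, twelve vertices decide whether this integral vanishes on a whole stable interval family. Corollary 1b shows that its largest value can nevertheless exceed its values at all the vertices. The next example shows why we allow all vertices, and not only those of Kharitonov.

\head{Example 1}

Let $G=1/(s^3+b_2s^2+3s+b_0)$ with $b_0\in[1,2]$ and $b_2\in[2,3]$. Then
\begin{equation}
\int|G(j\omega)|^2d\omega=\frac{\pi b_2}{b_0(3b_2-b_0)} .
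\end{equation}
The Kharitonov vertices $(b_0,b_2)=(1,3)$ and $(2,2)$ give $3\pi/8$ and $\pi/4$. The maximum is $2\pi/5$, at $(1,2)$.

\section{Extensions to Barriers and Applications}

\subsection{Barriers for the Gain}

A denominator parameter of a rectangular family changes only one of $\Re f(j\omega)$ and $\Im f(j\omega)$. Call that polynomial $A(\omega)$ and the other $B(\omega)$. The integrand of $J_\phi$ is in general not convex in $A$. We shall replace it by convex ones without changing the integral. The contour argument in the next lemma is of the kind used for Bernstein--Szeg\H{o} weights on several intervals \cite{peh}.

\head{Lemma 5}

Let $G=g/f$ be admissible for $\D$, and suppose $P(\omega)=|g(j\omega)|^2$ is positive at the zeros of $B$. For $0<\sigma\le1$, put $\Delta_\sigma=\sigma P-B^2$. Then
\begin{equation}\label{gap}
X(\sigma):=\int_{-\infty}^\infty\frac{|G|^2\,d\omega}{1-\sigma|G|^2}
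=\int_{\Delta_\sigma>0}\frac{P\,|A|\,d\omega}{\sqrt{\Delta_\sigma}\,(A^2-\Delta_\sigma)}+\pi e(\sigma),
\end{equation}
where $e=0$ if $\deg A=n-1$, and
\begin{equation}
e(\sigma)=\frac{a_{n-1}^2}{|b_n|\sqrt{b_{n-1}^2-\sigma a_{n-1}^2}}\qquad\text{if }\deg A=n .
\end{equation}

Proof: Write $\Delta=\Delta_\sigma$ and $d=\deg B$, so that $\deg\Delta\le2d$. Admissibility gives $A^2>\Delta$ on $\R$. Thus $\Delta<0$ at the zeros of $A$, and also near $\pm\infty$ if $d=n$. At the zeros of $B$ we have $\Delta>0$. By interlacing, $\Delta$ has exactly $2d$ zeros, all real and simple, and its leading coefficient is negative. The set $\{\Delta>0\}$ consists of $d$ bounded intervals, each containing one zero of $B$ and no zero of $A$.

Choose the sign of $B$ so that $B/A$ maps the upper half plane into the lower. Factor $-\Delta=B_1B_2$, where $B_1$ vanishes at the left endpoints of these intervals, $B_2$ vanishes at the right endpoints, and both leading coefficients have the sign of that of $B$. The zeros of $B_1$ and $B_2$ interlace those of $A$ in the same way as the zeros of $B$. So $B_1/A$ and $B_2/A$ also map the upper half plane into the lower. Their geometric mean $Z$ is analytic there, with $Z^2=-\Delta/A^2$ and $\Im Z<0$.

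It follows that
\begin{equation}
\Phi=\frac{P}{A^2Z(1+jZ)}
\end{equation}
is analytic in the upper half plane. It is regular at the zeros of $A$, where $(AZ)^2=-\Delta\ne0$, and it has integrable singularities at the zeros of $\Delta$. At infinity, $\Phi=e(\sigma)/\omega+O(\omega^{-2})$. By Cauchy's theorem, $\int_\R\Im\Phi\,d\omega=-\pi e(\sigma)$.

On the real axis, $Z$ is real where $\Delta<0$, and $Z=-j\sqrt\Delta/|A|$ where $\Delta>0$. Hence
\begin{equation}
\int_{\Delta<0}\frac{P\,d\omega}{A^2-\Delta}=\int_{\Delta>0}\frac{P\,d\omega}{\sqrt\Delta\,(|A|+\sqrt\Delta)}+\pi e(\sigma).
\end{equation}
Adding $\int_{\Delta>0}P\,d\omega/(A^2-\Delta)$ to both sides gives (\ref{gap}). $\Box$

\vspace{0.3cm}
With $(a)_k=a(a+1)\cdots(a+k-1)$, define
\begin{equation}
\Theta(w)=\sum_{k=0}^\infty\frac{k!}{(1/2)_k}w^k=\frac1{1-w}+\frac{\sqrt w\arcsin\sqrt w}{(1-w)^{3/2}},\qquad0\le w<1 .
\end{equation}

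\head{Theorem 2}

For a penalty $\phi(z)=\psi(|z|)$ on $\Omega=\D$, the following are equivalent.

1) $\phi$ has the strong vertex property.

2) The Abel transform (\ref{abel}) is operator convex on $(-1,1)$.

3) For some finite positive measure $\nu$,
\begin{equation}\label{rep}
\psi(r)=r^2\int_{[0,1]}\Theta(\sigma r^2)\,d\nu(\sigma).
\end{equation}

Proof: 1) $\Rightarrow$ 2): This follows from Lemmas 3 and 4.

2) $\Rightarrow$ 3): Since $\Psi$ is even, averaging (\ref{kraus}) over $\pm y$ gives
\begin{equation}
\Psi(y)=\pi\int_{[0,1]}\frac{y^2}{1-\sigma y^2}\,d\nu(\sigma)
\end{equation}
for a finite positive measure $\nu$. Since $\int(1+\lambda^2)^{-k-1}d\lambda=\pi(1/2)_k/k!$, the right side of (\ref{rep}) has this same transform. So it equals $\psi$.

3) $\Rightarrow$ 1): The function $\phi$ is a power series in $|z|^2$ with nonnegative coefficients. It is therefore convex, and $J_\phi$ is convex in the numerator parameters. Let one denominator parameter vary, with $B$ and $g$ fixed. It suffices to show that
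\begin{equation}
Y(\sigma)=\int|G|^2\,\Theta(\sigma|G|^2)\,d\omega
\end{equation}
is convex in this parameter. Convexity is preserved by limits. So we may assume $\sigma>0$ and, after adding a small constant to $g$, that Lemma 5 applies.

Put
\begin{equation}
T(\sigma)=\int_0^\sigma\frac{X(\tau)\,d\tau}{\sqrt{\sigma-\tau}} .
\end{equation}
Expanding $X$ and $Y$ in powers of $\sigma$ and using the beta integral, we find
\begin{equation}\label{half}
Y(\sigma)=\sqrt\sigma\,T'(\sigma).
\end{equation}
Insert (\ref{gap}) into $T$ and exchange the order of integration. For fixed $\omega$ with $\Delta_\sigma>0$, the substitution $\Delta_\tau=y\Delta_\sigma$ turns the inner integral into
\begin{equation}
\sqrt P\,|A|\int_0^1\frac{dy}{\sqrt{y(1-y)}\,(A^2-y\Delta_\sigma)}=\frac{\pi\sqrt P}{\sqrt{A^2-\Delta_\sigma}} .
\end{equation}
The term $\pi e$ contributes $\pi\sqrt\sigma\int_0^1e(\sigma y)(1-y)^{-1/2}dy=c(\sigma)/|b_n|$, where $c$ is nondecreasing and does not depend on the parameter. Hence, for $0<\sigma'<\sigma$,
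\begin{align}
T(\sigma)-T(\sigma')={}&\pi\int_{\Delta_{\sigma'}\le0<\Delta_\sigma}\frac{\sqrt P\,d\omega}{(A^2-\Delta_\sigma)^{1/2}}\notag\\
&+\frac\pi2\int_{\Delta_{\sigma'}>0}\int_{\sigma'}^\sigma\frac{P^{3/2}\,d\tau\,d\omega}{(A^2-\Delta_\tau)^{3/2}}+\frac{c(\sigma)-c(\sigma')}{|b_n|}.
\end{align}
The domains of integration do not depend on the parameter. For $\Delta,\kappa>0$, the function $(A^2-\Delta)^{-\kappa}$ is convex in $A$ on each of the half lines $\pm A>\sqrt\Delta$. By admissibility and continuity, $A(\omega)$ stays in one of them as the parameter varies. Also, $b_n$ keeps its sign. So all three terms are convex in the parameter. Dividing by $\sigma-\sigma'$ and letting $\sigma'\to\sigma$, we conclude from (\ref{half}) that $Y(\sigma)$ is convex. $\Box$

\head{Lemma 6}

Suppose $\Psi(y)\sim C|y-y_*|^{-q}$ at a finite endpoint $y_*$ of $I$, with $C>0$ and $q>1$. Then $\phi$ does not have the vertex property.

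Proof: Otherwise (\ref{four}) holds for $\Psi$ in the sense of distributions. This inequality is invariant under affine changes of variable, and it is preserved by locally uniform limits. Rescaling about $y_*$, we obtain it for $\chi(y)=y^{-q}$ and all $a,y>0$. But at $y=1$, $a=(q-1)/(q+3)$, its left side equals $4q(q+1)(1-q)/(q+3)<0$. $\Box$

\head{Corollary 2}

For $p\ge0$, consider on $\D$ the penalty
\begin{equation}
\phi_p(z)=\frac{(1-|z|^2)^{-p}-1}{p},
\end{equation}
where $p=0$ is understood as the entropy integrand $-\log(1-|z|^2)$ of \cite{mg}. Then $\phi_p$ has the vertex property if and only if $p\le3/2$. In that case it has the strong vertex property.

Proof: Necessity: For $p>3/2$, as $y\to1$,
\begin{equation}
\Psi(y)=\frac1p\int_{-1}^1\Big(\frac{1+\lambda^2}{1-y^2+\lambda^2}\Big)^pd\lambda+O(1)\sim C(1-y)^{1/2-p},
\end{equation}
and Lemma 6 applies.

Sufficiency: The coefficient of $|z|^{2k+2}$ in $\phi_p$ is $(p+1)_k/(2)_k$. By (\ref{rep}), we need
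\begin{equation}
\frac{(p+1)_k}{(5/2)_k}\,m_k,\qquad m_k=\frac{(5/2)_k(1/2)_k}{(2)_k\,k!},
\end{equation}
to be the moment sequence of a positive measure on $[0,1]$. Such sequences are closed under sums, products and limits. The first factor is the moment sequence of a beta distribution for $p<3/2$, and equals $1$ for $p=3/2$. For the second we use the standard argument for gamma ratios \cite{bi}. Frullani's integral, applied to $\log(m_{k+1}/m_k)$, gives
\begin{equation}
\log m_k=\text{const}+\int_0^\infty e^{-kt}\,\frac{e^{-t/2}(1-e^{-t/2})(1-e^{-3t/2})}{t(1-e^{-t})}\,dt .
\end{equation}
The integral is a moment sequence on $[0,1]$, and hence so is its exponential. $\Box$

\subsection{Barriers for the Real Part}

\head{Theorem 3}

Let $\psi\ge0$ be operator convex on $(-1,\infty)$, with $\psi(0)=0$. Then $\phi(z)=\psi(\Re z)$ has the strong vertex property on $\Omega=\Pi$.

Proof: Convexity in the numerator parameters is clear. By Lemma 2, it suffices to prove convexity in a denominator parameter for
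\begin{equation}
\chi_\tau(x)=\frac{x^2}{1+\tau x},\qquad0\le\tau\le1 .
\end{equation}
Multiplying numerator and denominator by $-j$ if necessary, write $G=(g_R+jg_I)/(A+jB)$ with real polynomials in $\omega$, of which only $A$ varies. For real $\lambda\ne0$, put
\begin{equation}
D=A-\lambda B,\qquad q=\frac{\lambda g_R+g_I}{1+\lambda^2},\qquad W=B+\tau q .
\end{equation}
By interlacing, $D$ has $n$ simple real zeros. At these zeros $\Re G=q/B$, and $(A/B)'=D'/B$ has a constant sign. Using $\lambda=A/B$ as the variable of integration, we get
\begin{equation}
\int\chi_\tau(\Re G)\,d\omega=\int\sum_{D=0}\frac{q^2}{|WD'|}\,d\lambda .
\end{equation}
At the zeros of $D$ we have $W/B=1+\tau\Re G>0$. So all residues of $W/D$ have the same sign. It follows that $\deg W\ge n-1$, that the zeros of $W$ are real and simple, and that $W'/D$ has the opposite sign at them. The residue theorem for $q^2/(WD)$ now gives
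\begin{equation}\label{swap}
\int\chi_\tau(\Re G)\,d\omega=\int\Big(\sum_{W=0}\frac{q^2}{|W'|\,|A-\lambda B|}+\lim_{\omega\to\infty}\Big|\frac{\omega q^2}{WD}\Big|\Big)d\lambda .
\end{equation}
The polynomials $q$ and $W$ do not depend on the parameter. At a zero of $W$, the value of $A-\lambda B$ is affine in the parameter and never vanishes. The limit in (\ref{swap}) is zero if $\deg B=n$, and is a constant multiple of $1/|b_n|$ otherwise. Every term is therefore convex in the parameter. $\Box$

\head{Theorem 4}

For $p\ge0$, define $\psi_p$ on $(-1,\infty)$ by
\begin{equation}
\psi_p''(x)=(1+x)^{-p-2},\qquad\psi_p(0)=\psi_p'(0)=0 .
\end{equation}
Then $\psi_p(\Re z)$ has the strong vertex property on $\Pi$ if and only if $p\le1$. For $p>3/2$ it does not even have the vertex property.

Proof: Up to a positive factor and an affine term, $\psi_p$ is $(1+x)^{-p}$, or $-\log(1+x)$ if $p=0$. For $p\le1$ these functions are operator convex \cite{bhatia}, and Theorem 3 applies. For $p>3/2$ we have $\Psi(y)\sim C(1+y)^{1/2-p}$ at $-1$, as in Corollary 2, and Lemma 6 applies. By Lemma 3, it remains to show that (C$^*$) fails for $1<p<2$.

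In this range, for some $C_p>0$,
\begin{equation}\label{pow}
(1+x)^{-p}=C_p\int_1^\infty\Big(\frac1{1+x}-\frac1{\xi+x}\Big)\frac{d\xi}{(\xi-1)^p}.
\end{equation}
Subtracting the affine parts at $0$, we see that $\psi_p$ is a positive multiple of
\begin{equation}\label{mix}
\int_1^\infty\big(\chi_1-\xi^{-3}\chi_{1/\xi}\big)\frac{d\xi}{(\xi-1)^p}.
\end{equation}

Fix $\kappa>2/(p-1)$ and a real polynomial $u$. Take distinct numbers $l_1,\dots,l_M>\kappa$ with $M\ge\deg u$, and a small $\varepsilon>0$. Put
\begin{gather}
V=\prod_i\Big(1-\frac x{l_i}\Big),\qquad a(x)=1+\varepsilon x\Big(\sum_i\frac1{x-l_i}-x\Big),\\
E=(a+jx)V,\qquad\gamma=\kappa V,\qquad v=u/V .
\end{gather}
Then $E$ is a polynomial of degree $M+2$ with real leading coefficient. It does not vanish at $0$ or at any $l_i$. At the other points of the closed lower half plane, $\Im(a(x)/x)\ge0$, so $E$ does not vanish there either. Further,
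\begin{equation}
\frac\gamma{E+tu}=\frac\kappa{a+tv+jx}.
\end{equation}
This has modulus less than $1$ for $|x|>\kappa$, and positive real part for $|x|\le\kappa$ when $\varepsilon,t$ are small. So the pair is admissible.

The derivation of (\ref{swap}) did not use parity, and it applies with $A=(a+tv)V$, $B=xV$. Here $q=kV$ and $W=(x+\tau k)V$, where $k=\kappa\lambda/(1+\lambda^2)$. Only the zero $-\tau k$ of $W$ contributes, and (\ref{swap}) equals
\begin{equation}
\int\frac{k^2\,d\lambda}{a(-\tau k)+t\,v(-\tau k)+\tau\lambda k}.
\end{equation}
Suppose (C$^*$) holds. Differentiating twice in $t$ and using (\ref{mix}), we get
\begin{equation}\label{eta}
\int_1^\infty\frac{\eta(1)-\eta(\xi)}{(\xi-1)^p}\,d\xi\ge0,\qquad
\eta(\xi)=\int\frac{k^2\,v(-k/\xi)^2\,d\lambda}{(\xi\,a(-k/\xi)+\lambda k)^3}.
\end{equation}
Since $1<p<2$, the first integral is continuous in $a>0$ and $v$ in the norm of $C^1[-\kappa,\kappa]$. Let $\varepsilon\to0$ and then $l_i\to\infty$. Thus (\ref{eta}) holds with $a=1$ for every polynomial $v$, and hence for every smooth $v$.

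Now let $v^2$ be smooth bumps of integral one shrinking to $0$. Use $k$ as the variable on the two branches $|\lambda|<1$ and $|\lambda|>1$. On both, $k^2|d\lambda/dk|$ and $\lambda k$ are smooth near $k=0$. At $k=0$ they both equal $0$ on the first branch and $\kappa$ on the second. Hence
\begin{equation}
\eta(\xi)\longrightarrow\frac{\kappa\xi}{(\xi+\kappa)^3}
\end{equation}
in $C^1$ on compact subsets of $[1,\infty)$. Using this on $[1,2]$ and Fatou's lemma on $[2,\infty)$, we obtain
\begin{equation}
\int_1^\infty\Big(\frac1{(1+\kappa)^3}-\frac\xi{(\xi+\kappa)^3}\Big)\frac{d\xi}{(\xi-1)^p}\ge0 .
\end{equation}
On the other hand, multiply (\ref{pow}) by $-x/2$ and differentiate twice at $x=\kappa$. This shows that the last integral equals
\begin{equation}
\frac{p}{C_p(1+\kappa)^{p+2}}\Big(1-\frac{(p-1)\kappa}2\Big)<0,
\end{equation}
a contradiction. $\Box$

\subsection{Margins for Robust Absolute Stability}

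Suppose $K^n(s)\subset H$, and let $\gamma_0$ be the index of \cite{wang}, that is, the smallest value of $\inf_\omega\Re G(j\omega)$ over the twelve Kharitonov plants in the set $I_3$ of that paper. Since $m<n$, we have $\gamma_0\le0$. By \cite[Theorem 4]{wang}, $\gamma_0$ is then the infimum of $\Re G(j\omega)$ over the whole interval family. So if $k>0$ and $k\gamma_0>-1$, every member satisfies the circle criterion $1+k\Re G(j\omega)>0$ for the sector $[0,k]$. This says exactly that the family $kG$ is admissible for $\Pi$, and Theorem 3 gives

\head{Corollary 3}

Suppose $K^n(s)\subset H$, $k>0$ and $k\gamma_0>-1$. Then each of
\begin{equation}
\int\frac{(\Re G(j\omega))^2}{1+k\Re G(j\omega)}\,d\omega,\qquad
\int\big[k\Re G(j\omega)-\log(1+k\Re G(j\omega))\big]\,d\omega
\end{equation}
attains its maximum over the interval family at a vertex.

\section{Conclusions}

Among the penalties considered here that are finite on the whole plane, only those giving the $H_2$ norm have the vertex property. When the Nyquist plots are confined to a disc or a half plane, further vertex results appear, and they come from operator convexity. For gain penalties on the disc and rectangular families the description is complete. The extremal barrier $|G|^2\Theta(|G|^2)$ blows up with exponent $3/2$, and no power barrier with a larger exponent works, even for interval families.

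Three questions remain open. We do not know whether the vertex property for interval families alone already forces (\ref{rep}). We have not described all real part penalties with the strong vertex property. Finally, for $1<p\le3/2$, Theorem 4 does not decide whether $\psi_p(\Re z)$ has the vertex property for interval families.

\end{document}
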